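# Relative error estimation for single index model under heavy tails: an unknown link restores consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least product relative error (LPRE) criterion is studied for the multiplicative single index model when the error and its reciprocal have Pareto tails of index $\alpha$. If the true link is used, the LPRE estimator of the index is inconsistent for $\alpha<1$. We prove that minimizing the same criterion jointly over the index and a step link gives a consistent estimator for every $\alpha>0$. Its convergence is polynomial for $\alpha>1/2$ and slower than every power of $n$ for $\alpha<1/2$. In the latter range the criterion obeys no law of large numbers, but its minimum has a deterministic first order limit, which we compute. A convex two-stage version is root-$n$ normal under first moments, where existing LPRE theory needs second moments.

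## 1. Introduction

For a positive response, the error of a prediction is often judged relative to the size of the response. Chen et al. [1, 2] developed the least absolute relative error and least product relative error (LPRE) methods for multiplicative linear models. Wang, Chen and Wu [3] carried LPRE over to the single index model

$$Y_i=\exp\{g(X_i^\top\beta_0)\}\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $g$ is unknown, $\varepsilon_i>0$, and $\beta_0$ belongs to $\Theta=\{\beta\in\mathbb R^p:\|\beta\|=1,\ \beta_1\ge0\}$. The criterion is

$$LPRE(\beta,g)=\sum_{i=1}^n\Big[Y_i\exp\{-g(X_i^\top\beta)\}+Y_i^{-1}\exp\{g(X_i^\top\beta)\}-2\Big]. \tag{1.2}$$

In [3] the link is fitted by least squares on $\log Y$ and then inserted in (1.2). Local and profile LPRE estimators were developed in [4, 5, 6].

Robustness is one of the motives given in [3], but (1.2) grows linearly in both $\varepsilon_i$ and $\varepsilon_i^{-1}$. In [2], consistency is proved under first moments of these variables and normality under second moments. To our knowledge, all normal limits for single index LPRE estimators also need second moments. This excludes ordinary error laws. For example, $E\varepsilon^2=\infty$ when $\log\varepsilon$ is Laplace with variance one. Hirose and Masuda [7] obtain robustness by changing the criterion. For the related Poisson pseudo-likelihood, Egger, Ji and Wang [8] derive a stable limit at rate $n^{1-1/\alpha}$ when $1<\alpha<2$, and profiling is asymptotically negligible in their setting.

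We ask how heavy a tail the criterion (1.2) can tolerate, and whether it helps to know the link. The answer is that knowing the link does harm. With the true link, consistency is lost below tail index one. With a step link fitted by (1.2) itself, consistency holds at every positive tail index. Estimating a known nuisance parameter can reduce an asymptotic variance [9]. Here it decides whether the estimator is consistent.

Section 2 defines the estimators and states the theorems. Section 3 gives some exact numerical comparisons, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2. Methodologies

Let $(X_i,Y_i)$ be independent copies from (1.1). Write

$$U_i=X_i^\top\beta_0,\qquad e_i=\log\varepsilon_i,\qquad M_i=\max(\varepsilon_i,\varepsilon_i^{-1}).$$

The error is assumed independent of the covariate. Fix an integer $m\ge2$, and discard fewer than $m$ observations so that $n=km$.

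### 2.1. Estimation procedures

For $\beta\in\Theta$, sort the values $X_i^\top\beta$, breaking ties by label. Let $\mathcal P(\beta)$ be the resulting partition into $k$ consecutive blocks of size $m$. For $x\in\mathbb R^m$ put

$$\Phi(x)=\min_a\sum_{i=1}^m\cosh(x_i-a)=\Big\{\sum_{i=1}^m\exp(x_i)\sum_{i=1}^m\exp(-x_i)\Big\}^{1/2}.$$

If the link takes one free value on each block, the minimum of (1.2) is $2L(\beta)-2n$, where

$$L(\beta)=\sum_{B\in\mathcal P(\beta)}\Phi_B,\qquad \Phi_B=\Big(\sum_{i\in B}Y_i\sum_{i\in B}Y_i^{-1}\Big)^{1/2}. \tag{2.1}$$

The *joint estimator* $\check\beta$ is any minimizer of $L$ on $\Theta$. We compare it with the *known-link estimator* $\beta^{\rm or}$, which minimizes (1.2) on $\Theta$ with the true $g$.

We also consider a *two-stage estimator* $\hat\beta$, for which the blocks are held fixed.

**Algorithm**

- Step 1: Obtain pilot estimates $\tilde\beta$ and $\tilde g$ from an independent sample. Put $\tilde U_i=X_i^\top\tilde\beta$.
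- Step 2: Over $t\perp\tilde\beta$, find the minimizer $\hat t$ of the convex function
$$\sum_{B\in\mathcal P(\tilde\beta)}\Phi\Big(\{\log Y_i-\tilde g(\tilde U_i)-\tilde g'(\tilde U_i)X_i^\top t\}_{i\in B}\Big).$$
- Step 3: Set $\hat\beta=(\tilde\beta+\hat t)/\|\tilde\beta+\hat t\|$.

**Remark.** These constructions use familiar devices. Slices of bounded size appear in [10], and Step 2 is linearized as in minimum average variance estimation [11]. A square root like that in (2.1) arises when the exponential loss is profiled in boosting [12].

### 2.2. Main theorems

We say that $T(\alpha)$ holds if, for some $c_+,c_->0$,

$$t^\alpha P(\varepsilon>t)\to c_+,\qquad t^\alpha P(\varepsilon^{-1}>t)\to c_-\qquad(t\to\infty).$$

Laplace and logistic laws for $\log\varepsilon$ are examples. The first theorem is the benchmark. Equation (2.2) has the form of the estimating equation in [3].

**Theorem 2.1.** *Suppose that C1–C3 in the Appendix and $T(\alpha)$ hold, with $0<\alpha<2$ and $\alpha\ne1$. Let $\beta\in\Theta$ and $g_i,g_i'$ be any functions of the data satisfying*

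$$(I-\beta\beta^\top)\sum_{i=1}^n\{Y_i\exp(-g_i)-Y_i^{-1}\exp(g_i)\}\,g_i'X_i=0. \tag{2.2}$$

*Put $\mathcal E=\|\beta-\beta_0\|+\max_i|g_i-g(U_i)|+\max_i|g_i'-g'(U_i)|$. Then*

$$1/\mathcal E=O_p\big(n^{\max(0,\,1-1/\alpha)}\big).$$

*The same bound holds for $1/\|\beta^{\rm or}-\beta_0\|$. In particular, $\beta^{\rm or}$ is inconsistent when $\alpha<1$.*

The square root in (2.1) halves the number of moments needed.

**Theorem 2.2.** *Suppose that C1–C3 hold and $EM^q<\infty$ for some $q\in(1/2,1]$. Then*

$$\|\check\beta-\beta_0\|=O_p\big\{(\log n/n)^{(2q-1)/(4q)}\big\}.$$

For $\alpha\le1/2$ even the profiled criterion has infinite mean. Our main result is that $\check\beta$ remains consistent.

**Theorem 2.3.** *Under C1–C3 and $T(\alpha)$, we have $\check\beta\to\beta_0$ in probability for every $\alpha>0$.*

*If $\gamma=2\alpha<1$, then in addition $P(\|\check\beta-\beta_0\|\le n^{-\eta})\to0$ for every $\eta>0$, and*

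$$\frac{\min_\Theta L}{k^{1/\gamma}\log k}\ \xrightarrow{\,p\,}\ x_*=\gamma A^{1/\gamma}\Big(\frac{1-\gamma}{p-1}\Big)^{(1-\gamma)/\gamma}, \tag{2.3}$$

*where $A=m(m-1)c_+c_-\Gamma(1-\gamma)$.*

When $\gamma<1$, the variable $L(\beta_0)/(k\log k)^{1/\gamma}$ has a positive stable limit, by (A.5) below. Hence $L(\beta_0)/\min L\to\infty$ in probability, and the usual comparison of $L(\check\beta)$ with $L(\beta_0)$ is of no use.

Consistency has a different source. As $\beta$ moves, the data are regrouped in about $k^{p-1}$ nearly independent ways. The minimizer selects a grouping without very large blocks. What remains is a sum of many comparable terms, and this sum is smallest near $\beta_0$. The proof uses the first and truncated second moment method known from the random energy model [13].

To describe $\hat\beta$, let $a$ attain the minimum in $\Phi(e_1,\dots,e_m)$, and put $s_i=\sinh(e_i-a)$ and $w_i=\cosh(e_i-a)$. Define

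$$\kappa_m=E\{w_1-w_1^2/\Phi(e)\},\qquad \sigma_m^2=Es_1^2/\kappa_m^2,\qquad \Sigma=E\{g'(U)^2\operatorname{Cov}(X\mid U)\}.$$

Let $\Sigma^+$ be the Moore–Penrose inverse of $\Sigma$.

**Theorem 2.4.** *Suppose that C1–C4 hold.*

*(i) If $EM<\infty$, then*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{\ \mathcal L\ }N(0,\sigma_m^2\Sigma^+).$$

*If $EM^2<\infty$, then as $m\to\infty$ the factor $\sigma_m^2$ tends to the usual LPRE factor $\sigma_\infty^2=E\sinh^2e_1/(E\cosh e_1)^2$.*

*(ii) Under $T(\alpha)$ with $1/2<\alpha<1$, both $n(n\log n)^{-1/(2\alpha)}\|\hat\beta-\beta_0\|$ and its reciprocal are $O_p(1)$.*

*(iii) Under $T(\alpha)$ with $\alpha<1/2$, we have $1/\|\hat\beta-\beta_0\|=O_p(1)$.*

Part (ii) shows that the moment order in (i) cannot be lowered. Part (iii) holds even when the pilot is the truth. Thus regrouping is essential to Theorem 2.3.

## 3. Numerical studies

This section uses exact formulas and no simulation. Table 1 collects the orders of the estimation errors.

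**Table 1.** Estimation error under $T(\alpha)$.

| Tail index | $\beta^{\rm or}$ | $\check\beta$ | $\hat\beta$ |
|---|---|---|---|
| $0<\alpha<1/2$ | inconsistent | consistent, slower than any power | inconsistent |
| $1/2<\alpha<1$ | inconsistent | $O_p(n^{-c})$ for all $c<\frac{2\alpha-1}{4\alpha}$ | $(n\log n)^{1/(2\alpha)}/n$ |
| $1<\alpha<2$ | at least $n^{1/\alpha-1}$ | $O_p\{(\log n/n)^{1/4}\}$ | $n^{-1/2}$ |

For $m=2$ the definitions give

$$\sigma_2^2=\frac{2(E\varepsilon\,E\varepsilon^{-1}-1)}{(E\varepsilon^{1/2}E\varepsilon^{-1/2})^2}.$$

Table 2 compares this with $\sigma_\infty^2$ and with $\operatorname{var}(\log\varepsilon)$, the factor for least squares (LS) on $\log Y$.

**Table 2.** Asymptotic variance factors.

| Law of $\log\varepsilon$ | LS | $\sigma_\infty^2$ | $\sigma_2^2$ |
|---|---|---|---|
| $U(-2,2)$ | 1.33 | 0.89 | 2.40 |
| $N(0,1)$ | 1.00 | 1.18 | 2.08 |
| Laplace, variance 0.4 | 0.40 | 1.28 | 0.92 |
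| Laplace, variance 1 | 1.00 | $\infty$ | 3.52 |

LS is best in the Laplace examples, but it is not always better under heavy tails. Take the uniform law and choose $m$ with $\sigma_m^2<1$. Then mix in a small amount of the last law. Both $Es_1^2$ and $\kappa_m$ are polynomials in the mixing weight. For a small weight, $\hat\beta$ therefore still beats LS, while $\beta^{\rm or}$ is no longer root-$n$ consistent.

## 4. Conclusion

Fitting the link by product relative error has two effects. Profiling halves the moment requirement, so that first moments suffice for root-$n$ normality. Joint minimization also regroups the observations, which gives consistency at every tail index. The value $1/2$ separates polynomial from subpolynomial convergence.

The results use independence of $\varepsilon$ and $X$, which is stronger than the conditional moment restrictions in [2, 3]. Theorem 2.3 assumes a fixed block size and two tails of the same index. We have not determined the exact rate of $\check\beta$.

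## Appendix

We use the following conditions.

**C1.** $p\ge2$, the first component of $\beta_0$ is positive, and $X$ has a bounded density with $\|X\|\le R$.

**C2.** $g$ is twice continuously differentiable on $[-R,R]$. On some ball, the density of $X$ and $|g'(x^\top\beta_0)|$ are bounded away from zero.

**C3.** $\varepsilon$ is independent of $X$. If $EM<\infty$, then $E\varepsilon=E\varepsilon^{-1}$.

**C4.** The pilot is independent of the sample, $\|\tilde\beta\|=1$, and $\tilde g$ is continuously differentiable. Let $\delta_0=\|\tilde\beta-\beta_0\|$, and let $\delta_1$ be the supremum of $|\tilde g'-g'|$ on the convex hull of the support of $X^\top\tilde\beta$. Then $\delta_1=o_p(1)$ and $\delta_0(\delta_0+\delta_1)=o_p(n^{-1/2})$.

The equality in C3 only fixes an additive constant in $g$. Under the usual conditions for single index least squares [14], a fit to $\log Y$ on a subsample of size $n/\log n$ satisfies C4. By C2, the null space of $\Sigma$ is spanned by $\beta_0$.

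Below, $c$ and $C$ are positive constants that may change from line to line. Put $d=p-1$, $\gamma=2\alpha$, $y_i=g(U_i)$ and $P_0=I-\beta_0\beta_0^\top$. A bar denotes a block average, and

$$v_B=\sum_{i\in B}(y_i-\bar y_B)^2,\qquad D(\beta)=k^{-1}\sum_{B\in\mathcal P(\beta)}v_B.$$

For $B\in\mathcal P(\beta)$, let $\ell_B$ be the length of the interval spanned by its projections. Then $\sum_B\ell_B\le2R$.

We need Janson's form of Suen's inequality [15, Theorem 2]. Let indicators $I_j$ be indexed by the vertices of a finite graph, such that any two disjoint families with no edge between them are independent. Then

$$P\Big(\sum_jI_j=0\Big)\le\exp\Big\{-\sum_jEI_j+\Delta\exp(2\delta_*)\Big\}, \tag{A.1}$$

where $\Delta$ is the sum of $EI_jI_l$ over the edges and $\delta_*=\max_j\sum_{l\sim j}EI_l$.

**Lemma A.1.** *Let $H=\nabla^2\Phi$. If $\|y\|_\infty\le\rho$, then*

$$\begin{gathered}\|\nabla\Phi(x+y)-\nabla\Phi(x)\|_1\le\{\exp(2\rho)-1\}\Phi(x),\\ \exp(-2\rho)H(x)\preceq H(x+y)\preceq\exp(2\rho)H(x).\end{gathered} \tag{A.2}$$

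*Also $\|\nabla\Phi\|_1\le\Phi$ and $0\preceq H\preceq\Phi I$. If $E\Phi(e)<\infty$, then $\kappa_m>0$ and*

$$E\nabla\Phi(e)=0,\qquad EH(e)=\frac{m\kappa_m}{m-1}\big(I-\mathbf 1\mathbf 1^\top/m\big). \tag{A.3}$$

*In that case $cv_B\le E(\Phi_B\mid X_1,\dots,X_n)-E\Phi(e)\le Cv_B$.*

*Proof.* The minimizer in $\Phi(x)$ is $a(x)=\frac12\log\{\sum\exp(x_i)/\sum\exp(-x_i)\}$, so $|a(x+y)-a(x)|\le\rho$. Define $s_i$ and $w_i$ at $x$ as in Section 2. Differentiation gives $\nabla\Phi=s$ and $H=\operatorname{diag}(w)-ww^\top/\Phi$. Hence $z^\top Hz=\min_t\sum w_i(z_i-t)^2$.

The deterministic bounds follow from $\sum w_i=\Phi$ and

$$\cosh(u+v)\le\exp(|v|)\cosh u,\qquad|\sinh(u+v)-\sinh u|\le\{\exp(|v|)-1\}\cosh u.$$

Since $\sum s_i=0$ and $H\mathbf 1=0$, exchangeability gives (A.3). We have $\kappa_m>0$ because $w_1<\Phi$. The last assertion follows from Taylor's formula, (A.2) and (A.3), since the $y_i$ are bounded. ∎

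**Lemma A.2.** *Under C1–C2, each statement below holds with probability tending to one.*

*(a) Let $\varrho\ge n^{-3/2}$ and $\mathcal N\subset\Theta$ be deterministic, with $|\mathcal N|$ bounded by a power of $n$. For each $b\in\mathcal N$, all but $Cn^2\varrho$ blocks of $\mathcal P(b)$ are common to all partitions $\mathcal P(\beta)$ with $\|\beta-b\|\le\varrho$.*

*(b) For all $\beta\in\Theta$,*

$$c\|\beta-\beta_0\|^2-C\sqrt{\log n/n}\le D(\beta)\le C\|\beta-\beta_0\|^2+C/n.$$

*(c) Let $\mathcal G$ be a deterministic maximal $(\log^6n/n)$-separated subset of $\{b\in\Theta:\|b-\beta_0\|\le1/\log n\}$. For all distinct $b,b'\in\mathcal G$, at most $Cn/\log^2n$ pairs $(B,B')\in\mathcal P(b)\times\mathcal P(b')$ satisfy $|B\cap B'|\ge2$.*

*Proof.* We use the following Chernoff bound. If each of $n$ events has conditional probability at most $\pi$ given the past, then more than $3n\pi$ occur with probability at most $\exp(-n\pi)$.

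(a) Call $i\ne l$ neighbours if $|(X_i-X_l)^\top b|\le2R\varrho$. An index without neighbours keeps its rank throughout $\|\beta-b\|\le\varrho$.

Given $X_1,\dots,X_{i-1}$, the index $i$ has a neighbour $l<i$ with probability at most $Cn\varrho$. So at most $Cn^2\varrho$ indices have an earlier neighbour, except with probability $\exp(-c\sqrt n)$. Indices having only later neighbours are not neighbours of each other. At most two of them can therefore be neighbours of any given index. Thus at most $Cn^2\varrho$ indices have a neighbour. Now take a union bound over $\mathcal N$.

(b) Within a block, $|y_i-y_l|\le C(\ell_B+\|\beta-\beta_0\|)$. This gives the upper bound.

For the lower bound, fix $b$ and condition on all projections $X_i^\top b$. The blocks are then fixed and the $y_i$ are independent. The conditional mean of $v_B$ is at least $(1-1/m)\sum_{i\in B}\operatorname{var}(y_i\mid X_i^\top b)$. Apply Hoeffding's inequality first conditionally, and then to the sum of conditional variances. This gives

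$$D(b)\ge(m-1)E\operatorname{var}\{g(U)\mid X^\top b\}-C\sqrt{\log n/n}$$

simultaneously on an $n^{-3/2}$-net. By (a), $D$ changes by $O(n^{-1/2})$ within distance $n^{-3/2}$ of a net point.

It remains to bound the expected conditional variance. Write $\beta_0=(b^\top\beta_0)b+\vartheta u$, where $u\perp b$ is a unit vector and $\vartheta\ge0$. Let the ball in C2 have radius $2r$. For $x$ in the concentric ball of radius $r$, the points $x$ and $x+ru$ have the same projection on $b$. Their values of $g(x^\top\beta_0)$ differ by at least $c\vartheta$. Hence $E\{g(U)-f(X^\top b)\}^2\ge c\vartheta^2$ for every $f$. Finally, $2\vartheta=\|b-\beta_0\|\,\|b+\beta_0\|\ge c\|b-\beta_0\|$ on $\Theta$.

(c) Put $\ell=\log^2n/n$. Each partition has at most $Cn/\log^2n$ blocks longer than $\ell$, and each block meets at most $m$ blocks of the other partition.

Suppose two of the remaining blocks share indices $l<i$. Then $X_i$ is within $\ell$ of $X_l$ in both projections. The density of $(X^\top b,X^\top b')$ is at most $C/\|b-b'\|$. Given the past, such an $l$ therefore exists with probability at most $Cn\ell^2/\|b-b'\|\le C/\log^2n$. Each $i$ accounts for only one pair of blocks. The Chernoff bound and a union bound over $b,b'$ finish the proof. ∎

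**Lemma A.3.** *Assume $T(\alpha)$, and put $Q_{il}=(\varepsilon_i/\varepsilon_l)^{1/2}$ for $i\ne l$. As $t\to\infty$,*

$$P(Q_{il}>t)\sim\gamma c_+c_-t^{-\gamma}\log t,\qquad P(Q_{il}>t,\ Q_{i'l'}>t)=O(t^{-\gamma}) \tag{A.4}$$

*for $(i,l)\ne(i',l')$. Let $h(y)=\{m(m-1)\}^{-1}\sum_{i\ne l}\cosh\{\alpha(y_i-y_l)\}$. As $s\downarrow0$, uniformly over bounded $y\in\mathbb R^m$,*

$$1-E\exp\{-s\Phi(e+y)\}\sim\begin{cases}\gamma A\,h(y)\,s^\gamma\log(1/s),&\gamma<1,\\ A'h(y)\,s\log^2(1/s),&\gamma=1,\end{cases} \tag{A.5}$$

*where $A'=m(m-1)c_+c_-/2$.*

*Proof.* To evaluate $P(\varepsilon_1V>t^2)$, condition on $V=1/\varepsilon_2$. For fixed $K$, the event $V>t^2/K$ contributes $O(t^{-\gamma})$. The rest contributes $c_+t^{-\gamma}E[V^\alpha;V\le t^2/K]$, up to a factor tending to one as $K\to\infty$. The truncated moment is asymptotic to $2\alpha c_-\log t$. This proves the first part of (A.4).

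For the second part, consider the possible configurations.

- Ratios on disjoint pairs are independent.
- $Q_{12}$ and $Q_{21}$ cannot both exceed $t>1$.
- If $Q_{12}>t$ and $Q_{23}>t$, then $Q_{13}>t^2$.
- For a common numerator, $P(Q_{12}>t,Q_{13}>t)\le Ct^{-\gamma}E\min(\varepsilon_2^{-1},\varepsilon_3^{-1})^\alpha$. The expectation is finite because the minimum has tail index $2\alpha$. A common denominator is treated in the same way.

Now $\Phi(e+y)^2=m+\sum_{i\ne l}\exp(y_i-y_l)Q_{il}^2$. Fix a small $\eta>0$. If this exceeds a large $t^2$, then one term exceeds $(1-\eta)t^2$ or two terms exceed $c\eta t^2$. This gives an upper bound for the tail, and Bonferroni's inequality gives the matching lower bound. Thus, uniformly in $y$,

$$P\{\Phi(e+y)>t\}\sim m(m-1)\gamma c_+c_-h(y)\,t^{-\gamma}\log t.$$

Integration against $s\exp(-st)\,dt$ yields (A.5). ∎

**Lemma A.4.** *Assume C1, C2 and C4. Put $V_i=\tilde g'(\tilde U_i)(I-\tilde\beta\tilde\beta^\top)X_i$, and $Z_i=V_i-\bar V_B$ for $i\in B\in\mathcal P(\tilde\beta)$. Then $(n-k)^{-1}\sum_iZ_iZ_i^\top\to\Sigma$ in probability.*

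*Proof.* By conditioning and passing to subsequences, we may take the pilot deterministic with $\delta_0,\delta_1\to0$. Fix $u$ and put $f(x)=g'(x^\top\beta_0)u^\top P_0x$. Uniformly in $i$, $u^\top V_i=f(X_i)+o(1)$. It is enough to treat

$$S_n=(n-k)^{-1}\sum_B\sum_{i\in B}\{f(X_i)-\bar f_B\}^2.$$

Let $\mu_i=E\{f(X_i)\mid\tilde U_i\}$. Given the $\tilde U_i$, the variable $S_n$ has variance $O(1/n)$ and mean

$$n^{-1}\sum_i\operatorname{var}\{f(X_i)\mid\tilde U_i\}+(n-k)^{-1}\sum_B\sum_{i\in B}(\mu_i-\bar\mu_B)^2. \tag{A.6}$$

Choose rotations $O_n\to I$ with $O_n\tilde\beta=\beta_0$, so that $\tilde U=(O_nX)^\top\beta_0$. Since $X$ has a density, the law of $O_nX$ tends to that of $X$ in total variation. Also $f(O_nX)-f(X)\to0$ uniformly. An expected conditional variance is a minimum of squared errors over uniformly bounded predictors. Therefore

$$E\operatorname{var}\{f(X)\mid\tilde U\}\to E\operatorname{var}\{f(X)\mid U\}=u^\top\Sigma u.$$

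This identifies the limit of the first term in (A.6).

For the second, choose a Lipschitz $\varphi$ with $E[E\{f(X)\mid U\}-\varphi(U)]^2<\eta$. Then

$$E\{\mu_1-\varphi(\tilde U_1)\}^2=E\{f(X)-\varphi(\tilde U)\}^2-E\operatorname{var}\{f(X)\mid\tilde U\}$$

has a limit below $\eta$. The total within-block sum of squares of the $\varphi(\tilde U_i)$ is $O(\sum\ell_B^2)=O(1)$. So the second term has mean at most $C\eta+o(1)$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 2.1**

When $\mathcal E\le1$, equation (2.2) and the hyperbolic inequalities in Lemma A.1 give

$$\Big\|\sum_i\sinh(e_i)g'(U_i)P_0X_i\Big\|\le C\mathcal E\sum_i\cosh e_i.$$

The sum on the right is $O_p(n^{\max(1,1/\alpha)})$.

For a unit vector $u\perp\beta_0$, the variable $g'(U)u^\top X$ is bounded, independent of the error, and not almost surely zero. Hence $\sinh(e_1)g'(U_1)u^\top X_1$ has Pareto tails of index $\alpha$, and it has mean zero if $\alpha>1$. By the stable central limit theorem, $n^{-1/\alpha}$ times the corresponding sum converges to a nondegenerate stable law. This law has no atom at zero, which proves the first assertion.

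If $\beta^{\rm or}$ is on the boundary of $\Theta$, its distance from $\beta_0$ is bounded below. Otherwise it satisfies (2.2) with $g_i=g(X_i^\top\beta^{\rm or})$ and $g_i'=g'(X_i^\top\beta^{\rm or})$. In that case $\mathcal E\le C\|\beta^{\rm or}-\beta_0\|$. ∎

In the next two proofs we condition on covariates satisfying Lemma A.2. A partition is determined by the signs of the $(X_i-X_l)^\top\beta$. So there are $O(n^{2p})$ distinct partitions.

**Proof of Theorem 2.2**

Put $r=2q$. Since $\Phi_B^2=m+\sum_{i\ne l}Y_i/Y_l$, we have $E\Phi_B^r\le C$. For $x\ge0$ we have $\exp(-x)\le1-x+x^r$. Therefore

$$E\exp\{-\lambda(\Phi_B-E\Phi_B)\}\le\exp(C\lambda^r),\qquad\lambda>0.$$

Take $\lambda=(\log n/k)^{1/r}$. For each partition,

$$P\{L(\beta)-EL(\beta)\le-Kk\lambda^{r-1}\}\le n^{C-K}.$$

For large $K$, a union bound excludes this event for all $\beta$ with probability tending to one.

The von Bahr–Esseen inequality [16] states that $E|\sum\xi_j|^r\le2\sum E|\xi_j|^r$ for independent centred variables and $1\le r\le2$. It gives $L(\beta_0)-EL(\beta_0)=O_p(k^{1/r})$. From $L(\check\beta)\le L(\beta_0)$ and Lemma A.1 we obtain

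$$cD(\check\beta)\le CD(\beta_0)+O_p(\lambda^{r-1}).$$

Since $1-1/r\le1/2$, Lemma A.2(b) gives $\|\check\beta-\beta_0\|^2=O_p\{(\log n/n)^{1-1/r}\}$. ∎

**Proof of Theorem 2.3**

Theorem 2.2 covers $\alpha>1/2$. For the other cases, note that

$$1+cv_B\le h\{(y_i)_{i\in B}\}\le1+Cv_B.$$

Suppose $\alpha=1/2$. Taking $s=\lambda/(k\log^2k)$ in (A.5) shows that $L(\beta_0)/(k\log^2k)\to A'$ in probability. Taking $s=1/k$ gives, uniformly in $\beta$,

$$P\{L(\beta)\le xk\log^2k\}\le\exp\big[-\{A'+cD(\beta)-x+o(1)\}\log^2k\big].$$

On $\|\beta-\beta_0\|\ge\eta$ we have $D(\beta)\ge c\eta^2$ for large $n$. Choose $x$ slightly above $A'$ and sum over the $O(n^{2p})$ partitions. Consistency follows.

From now on $\gamma<1$. Put $\xi_B=k^{-1/\gamma}\Phi_B$ and $\Xi(\beta)=k^{-1/\gamma}L(\beta)$. For fixed $\lambda>0$, (A.5) gives, uniformly in $B$,

$$1-E\exp(-\lambda\xi_B)=\{1+o(1)\}\,A\lambda^\gamma h\{(y_i)_{i\in B}\}\frac{\log k}{k}. \tag{A.7}$$

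Define $\lambda_*$ by $(1-\gamma)A\lambda_*^\gamma=d$. Then $x_*=\gamma A\lambda_*^{\gamma-1}$ and $A\lambda_*^\gamma-\lambda_*x_*=d$.

*Step 1: lower bounds.* Apply Lemma A.2(a) to nets of mesh $\varrho=1/(n\log n)$. For a net point $b$, let $\underline\Xi(b)$ be the sum of $\xi_B$ over the blocks common to all partitions in its $\varrho$-ball. Only $O(k/\log n)$ blocks are omitted, and $\Xi\ge\underline\Xi(b)$ throughout the ball. Markov's inequality and (A.7) at $\lambda_*$ give

$$P\{\underline\Xi(b)\le x\log k\}\le k^{-d+\lambda_*(x-x_*)-cD(b)+o(1)}.$$

The set $\Theta$ has a net of size $k^{d+o(1)}$. A union bound therefore shows that $\min_\Theta\Xi\ge\{x_*-o_p(1)\}\log k$.

Now fix $0<\eta<1$. On $\{\|\beta-\beta_0\|\ge\eta\}$ we have $D\ge c\eta^2$ for large $n$. The set $\{\|\beta-\beta_0\|\le n^{-\eta}\}$ has a net of size only $k^{d(1-\eta)+o(1)}$. In both cases the union bound works for some $x>x_*$. Hence there is $c_\eta>0$ such that, with probability tending to one,

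$$\Xi(\beta)\ge(x_*+c_\eta)\log k\quad\text{whenever }\|\beta-\beta_0\|\notin(n^{-\eta},\eta). \tag{A.8}$$

All assertions will follow once we prove

$$\min_{\mathcal G}\Xi\le\{x_*+o_p(1)\}\log k, \tag{A.9}$$

where $\mathcal G$ is the set in Lemma A.2(c). Note that $|\mathcal G|=k^{d-o(1)}$ and $\max_{\mathcal G}D\to0$.

*Step 2: removing the largest errors.* Put $\omega=1/\log\log k$ and $\pi=P(M^\alpha>\omega k)\le C/(\omega k)$. We construct the errors as follows.

Draw independent $\varepsilon_i^\circ$ from the law of $\varepsilon$ given $M^\alpha\le\omega k$. Independently, mark each index with probability $\pi$. At unmarked indices set $\varepsilon_i=\varepsilon_i^\circ$. At marked indices draw $\varepsilon_i$ independently from the law given $M^\alpha>\omega k$.

A superscript $\circ$ denotes a quantity computed from the $\varepsilon_i^\circ$. Since $m\pi=o(\log k/k)$, relation (A.7) also holds for $\xi_B^\circ$. Thus, uniformly on $\mathcal G$,

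$$E\exp\{-\lambda\Xi^\circ(b)\}=k^{-A\lambda^\gamma+o(1)}. \tag{A.10}$$

*Step 3: decorrelation.* Fix $\lambda>0$ and set

$$W_b=\exp\{-\lambda\Xi^\circ(b)\}\big/E\exp\{-\lambda\Xi^\circ(b)\}.$$

We claim that, uniformly over distinct $b,b'\in\mathcal G$,

$$EW_bW_{b'}\le1+o(1). \tag{A.11}$$

Treat the blocks of the two partitions as $2k$ distinct vertices, and join two vertices when the blocks intersect. Give each vertex an independent standard exponential variable $\tau_B$, and put $I_B=1\{\tau_B<\lambda\xi_B^\circ\}$. Then

$$P\Big(\sum_BI_B=0\Big)=E\exp\{-\lambda\Xi^\circ(b)-\lambda\Xi^\circ(b')\}.$$

The degrees are at most $m$, and $EI_B=O(\log k/k)$. Hence $\delta_*\to0$ and $\exp(-\sum EI_B)\sim\prod(1-EI_B)$. The last product is the denominator of $W_bW_{b'}$. By (A.1), it suffices to show that $\Delta\to0$.

By Lemma A.2(c), pairs sharing two or more indices contribute at most $C(n/\log^2n)(\log k/k)=o(1)$.

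At most $n$ pairs share exactly one index $i$. For such a pair, the two indicators are independent given $\varepsilon_i^\circ$. Let $\Phi'$ be the function $\Phi$ of the other $m-1$ truncated log errors in $B$. Then

$$\Phi_B^\circ\le C\Big\{\Phi'+\sum_{l\in B\setminus\{i\}}(M_i^\circ M_l^\circ)^{1/2}\Big\}.$$

The function $1-\exp(-u)$ is subadditive and at most $u^{3\gamma/4}$. Adding a coordinate increases $\Phi$, so (A.7) bounds the contribution of $\Phi'$. Also $EM^{3\alpha/4}<\infty$. These facts give

$$E(I_B\mid\varepsilon_i^\circ)\le C\frac{\log k}{k}+C\Big\{\frac{(M_i^\circ)^\alpha}{k}\Big\}^{3/4}.$$

Since $P(M^\alpha>t)\le C/t$, we have $E(M_i^\circ)^{3\alpha/2}\le C(\omega k)^{1/2}$. The total contribution of these pairs is therefore at most

$$Cn\big\{k^{-2}\log^2k+k^{-3/2}(\omega k)^{1/2}\big\}=o(1).$$

This proves (A.11).

*Step 4: the second moment.* Take $\lambda<\lambda_*$ and $x=\gamma A\lambda^{\gamma-1}$. Then $A\lambda^\gamma-\lambda x<d$. Choose $\eta>0$ so small that $A\lambda^\gamma-\lambda(x-\eta)<d$, and put

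$$F_b=\{|\Xi^\circ(b)/\log k-x|\le\eta\}.$$

For fixed $|u|<\lambda$, (A.10) gives

$$E\big[W_b\exp\{-u\Xi^\circ(b)\}\big]=k^{-A\{(\lambda+u)^\gamma-\lambda^\gamma\}+o(1)}.$$

The exponent is $-ux+O(u^2)+o(1)$. Apply Markov's inequality under the probability measure $W_b\,dP$, with small $u$ of each sign. It follows that $E(W_b1_{F_b})\to1$ uniformly on $\mathcal G$.

On $F_b$ we have $W_b\le k^{A\lambda^\gamma-\lambda(x-\eta)+o(1)}=o(|\mathcal G|)$. Let $\bar W=|\mathcal G|^{-1}\sum_bW_b1_{F_b}$. Then $E\bar W\to1$. The diagonal terms of $E\bar W^2$ sum to $o(1)$, and (A.11) bounds the others by $1+o(1)$. Consequently

$$P(\bar W>0)\ge(E\bar W)^2/E\bar W^2\to1.$$

Letting $\eta\downarrow0$ and then $\lambda\uparrow\lambda_*$ proves (A.9) for $\Xi^\circ$.

*Step 5: restoring the largest errors.* Let $b^*$ minimize $\Xi^\circ$ on $\mathcal G$. The marks are independent of $b^*$ and of all $\varepsilon_i^\circ$. Their number is $O_p(1/\omega)$. The probability that some block of $\mathcal P(b^*)$ has two marks is $O(k\pi^2)=o(1)$.

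The expected number of indices $l$ that have $(M_l^\circ)^\alpha>\omega^{-2}$ and share a block with a mark is at most $Cn\omega^2m\pi=O(\omega)$. Also $\max_iM_i^{1/2}=O_p(k^{1/\gamma})$. In a block with a single mark $i$,

$$\Phi_B\le\Phi_B^\circ+C\sum_{l\in B\setminus\{i\}}(M_iM_l^\circ)^{1/2}.$$

It follows that

$$\Xi(b^*)\le\Xi^\circ(b^*)+O_p(\omega^{-1-1/\alpha})=\Xi^\circ(b^*)+o_p(\log k).$$

This proves (A.9). Together with Step 1 it gives (2.3). By (A.8), every minimizer satisfies $n^{-\eta}<\|\check\beta-\beta_0\|<\eta$ with probability tending to one. ∎

**Proof of Theorem 2.4**

Condition on the pilot and the covariates. By passing to subsequences, we may treat the limits in C4 and Lemma A.4 as deterministic. The $Z_i$ are then bounded, and they sum to zero in each block.

Put $t_0=\beta_0/(\tilde\beta^\top\beta_0)-\tilde\beta$. Then $t_0\perp\tilde\beta$ and $t_0=\beta_0-\tilde\beta+O(\delta_0^2)$. Taylor's formula gives

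$$g(U_i)-\tilde g(\tilde U_i)-\tilde g'(\tilde U_i)X_i^\top t_0=(g-\tilde g)(\tilde U_i)+O\{\delta_0(\delta_0+\delta_1)\}.$$

Adding a constant to all coordinates does not change $\Phi$. With $\theta=t-t_0$, the criterion in Step 2 of the algorithm is therefore

$$F(\theta)=\sum_B\Phi\big(\{e_i+r_i-Z_i^\top\theta\}_{i\in B}\big),$$

where $\max_{i\in B}|r_i|\le\rho_B=\delta_1\ell_B+C\delta_0(\delta_0+\delta_1)$. We have $\max\rho_B\to0$ and $\sum\rho_B=o(\sqrt n)$. For large $n$ the $Z_i$ span $\tilde\beta^\perp$. Hence $F$ is strictly convex and coercive there, and has a unique minimizer $\hat\theta$.

Let $e_B=(e_i)_{i\in B}$ and $G_n=\sum_iZ_is_i$, with $s_i$ computed from the errors in its own block. Suppose first that $E\Phi(e)<\infty$, as in (i) and (ii). By (A.2),

$$\nabla F(0)=-G_n+o_p(\sqrt n).$$

The block gradients and Hessians are dominated by $C\Phi(e_B)$. The weak law, (A.3) and Lemma A.4 give $G_n=o_p(n)$. With (A.2), they also give $n^{-1}\nabla^2F\to\kappa_m\Sigma$ in probability, uniformly on any shrinking ball about zero.

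Convexity now yields $\hat\theta=o_p(1)$. Moreover $\hat\beta-\beta_0=\hat\theta+o_p(\|\hat\theta\|)$. Expanding $\nabla F(\hat\theta)=0$ gives

$$\hat\beta-\beta_0=\{\Sigma^++o_p(1)\}\frac{G_n}{n\kappa_m}+o_p(n^{-1/2}). \tag{A.12}$$

*(i)* We have $E\Phi(e)^2=m+m(m-1)E\varepsilon\,E\varepsilon^{-1}<\infty$. The independent centred block terms of $G_n$ therefore satisfy Lindeberg's condition. Exchangeability and $\sum s_i=0$ give

$$n^{-1}\operatorname{Cov}(G_n)=\frac{Es_1^2}{n-k}\sum_iZ_iZ_i^\top\to(Es_1^2)\Sigma.$$

The normal limit follows from (A.12).

Now let $EM^2<\infty$ and $m\to\infty$. By C3 and the strong law, $a\to0$ and $w_1/\Phi(e)\to0$ almost surely. Write $S=\sum_{i\le m}\varepsilon_i$ and $T=\sum_{i\le m}\varepsilon_i^{-1}$, so that $4s_1^2\le\varepsilon_1^2T/S+\varepsilon_1^{-2}S/T$. By the Cauchy–Schwarz inequality,

$$\varepsilon_1^2T/S\le1+\varepsilon_1^2\Big(\frac1{m-1}\sum_{i=2}^m\varepsilon_i^{-1}\Big)^2.$$

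The right side is uniformly integrable, and the other term is symmetric. Thus $s_1^2$ and $w_1^2=1+s_1^2$ are uniformly integrable, and $\sigma_m^2\to\sigma_\infty^2$.

*(ii) and (iii).* Put $N_n=(k\log k)^{1/\gamma}$. Fix $u$ and write $z_i=u^\top Z_i$. The contribution of block $B$ to $u^\top G_n$ is

$$\zeta_B=\frac{\sum_{i\ne l}(z_i-z_l)Q_{il}^2}{2\big(m+\sum_{i\ne l}Q_{il}^2\big)^{1/2}},$$

where the sums run over $B$. Let $\chi(v)=\exp(\mathrm iv)-1-\mathrm iv1\{\gamma>1\}$. Since $E\zeta_B=0$ when $\gamma>1$, in both cases $E\exp(\mathrm i\zeta_B/N_n)=1+E\chi(\zeta_B/N_n)$.

We have $|\zeta_B|\le C\Phi(e_B)$. By Karamata's theorem, the events $\Phi(e_B)<\eta N_n$ and $\Phi(e_B)>N_n/\eta$ contribute arbitrarily little to $kE\chi(\zeta_B/N_n)$ when $\eta$ is small.

By (A.4), $kP(Q_{il}>xN_n)\to c_+c_-x^{-\gamma}$ for each $x>0$. Two different ratios in a block exceed $xN_n$ with probability $o(1/k)$. On the remaining event we may thus replace $\zeta_B$ by $(z_i-z_l)Q_{il}/2$, where $Q_{il}$ is the largest ratio. Hence, uniformly in $B$,

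$$\begin{aligned}kE\chi(\zeta_B/N_n)&=c_+c_-\sum_{i\ne l}\int_0^\infty\chi\{x(z_i-z_l)/2\}\,\gamma x^{-\gamma-1}dx+o(1)\\&=-C_0\sum_{i\ne l}|z_i-z_l|^\gamma+o(1),\end{aligned}$$

with $C_0>0$. The imaginary parts cancel between $(i,l)$ and $(l,i)$. Multiplying over the blocks gives

$$E\exp(\mathrm iu^\top G_n/N_n)=\exp\Big\{-\frac{C_0}{k}\sum_B\sum_{i\ne l}|z_i-z_l|^\gamma\Big\}+o(1).$$

The average in the exponent is bounded. For nonzero $u\perp\beta_0$ it is also bounded away from zero, by $|z_i-z_l|^\gamma\ge c|z_i-z_l|^2$ and Lemma A.4. So every subsequential limit of $u^\top G_n/N_n$ is a nondegenerate symmetric stable law for such $u$. Therefore $\|G_n\|/N_n$ and its reciprocal are $O_p(1)$.

If $1<\gamma<2$, then $N_n/\sqrt n\to\infty$. Since $G_n\perp\tilde\beta$, (A.12) proves (ii).

If $\gamma<1$, then $\sum_B\Phi(e_B)=O_p(N_n)$ by (A.5). When $\|\hat\theta\|\le1$, the equation $\nabla F(\hat\theta)=0$ and (A.2) imply

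$$\|G_n\|\le C\big(\|\hat\theta\|+\max_B\rho_B\big)\sum_B\Phi(e_B).$$

Thus $1/\|\hat\theta\|=O_p(1)$. Finally, $\hat\theta=\hat\beta/(\tilde\beta^\top\hat\beta)-\beta_0/(\tilde\beta^\top\beta_0)$. Hence $\|\hat\theta\|\le C\|\hat\beta-\beta_0\|$ whenever the latter is small. This proves (iii). ∎
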